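\documentclass[12pt]{article}
\usepackage[titletoc,title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cp}{Cap}

\begin{document}
\title{Spectral bounds for the variance of the Abelian distribution on symmetric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $N$ neurons coupled all-to-all with total strength $\alpha<1$, the variance of the avalanche size is known to tend to $\alpha/(1-\alpha)^3$. We study symmetric nonnegative couplings with constant row sum $\alpha$, and determine exactly when this limit persists. For walk-regular networks, which include the vertex-transitive ones, we find a spectral expression $V_*$ such that the variance lies between $V_*/20$ and $V_*$ for every $N$ and $\alpha$. We bound all higher moments of these networks as well, with optimal constants in the upper bounds. On $\mathbb Z^d$ we obtain the order of the variance as $\alpha\to1$ in every dimension, and its exact asymptotics for $d=4$.
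\end{abstract}

\section{Introduction}
Cortical tissue produces bursts of activity, called neural avalanches, whose sizes roughly follow a power law \cite{BP}. Eurich, Herrmann and Ernst \cite{EHE} modelled them by $N$ threshold neurons, any two of which are coupled with strength $p=\alpha/N$, where $0<\alpha<1$. In their model the avalanche size has the Abelian distribution \cite{LH},
\begin{equation}\label{abel}
P(Z_{N,p}=b)=\frac{1-Np}{1-(N-1)p}\binom{N-1}{b-1}p^{b-1}(1-bp)^{N-b-1}b^{b-2},\qquad 1\le b\le N .
\end{equation}
Das \cite{Das} computed its variance and proved that, for fixed $\alpha$,
\begin{equation}\label{das}
\lim_{N\to\infty}V(Z_{N,\alpha/N})=\frac{\alpha}{(1-\alpha)^3}.
\end{equation}
As noted in \cite{DDLT}, this can also be obtained from the theory of quasi-binomial distributions. Both routes depend on the explicit formula \eqref{abel}. Sch\"unemann, Ernst and Kesseb\"ohmer \cite{SEK} extended the model to general coupling matrices, and found the law of the set of firing neurons and its mean size.

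Here we treat the variance when the coupling matrix $W$ is symmetric and nonnegative with row sums $\alpha$. Put $g_k=N^{-1}\tr (I-W)^{-k}$. Our main result, Theorem \ref{main}, says that on every walk-regular network the avalanche size $Z$ satisfies
\begin{equation}\label{vstar}
\frac{V_*}{20}\le V(Z)\le V_*,\qquad\text{where}\quad V_*=\frac{g_1-(1-\alpha)g_2}{(1-\alpha)^3g_1^2g_2}.
\end{equation}
No limit is taken, and $\alpha$ may be arbitrarily close to $1$. In the setting of \eqref{das} we have $g_1,g_2\to1$, so $V_*\to\alpha/(1-\alpha)^3$ and the upper bound is attained. The theorem also gives bounds for all moments. Without assuming walk-regularity, we show that for fixed $\alpha$ the limit \eqref{das} holds if and only if $N^{-1}\sum_{x,y}W(x,y)^2\to0$. On $\mathbb Z^d$ the variance has the order $(1-\alpha)^{-3}$ as $\alpha\to1$ only for $d\ge5$. For $d=4$ it is asymptotic to $V_*/3$.

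The proofs use the correspondence between avalanches and spanning forests, which goes back to Majumdar and Dhar \cite{MD}, and Wilson's algorithm \cite{Wil}. For the forests in question, connection probabilities were computed on complete and two-community graphs in \cite{AGMQ}, and Cai \cite{Cai} compares tree size with branch length. Moumeni \cite[Proposition 3.2]{Mou} bounds the mean size of the tree of a vertex through hitting probabilities. For walk-regular networks that bound gives $E(Z^2)\le(1-\alpha)^{-3}g_1^{-3}$, which exceeds ours by the factor $g_2/g_1^2$. This factor is unbounded on $\mathbb Z^d$ for $d\le4$. A spectral sum like $g_2$ governs intersection times of transitive chains \cite{PSSS}, and a walk and its loop erasure are known to be hit with comparable probabilities \cite{LPS,HS}. Our four-dimensional argument follows the strategy of Lawler \cite[Chapter 3]{Law}, who combines an exact identity with concentration of a sum of Green functions. Closely related four-dimensional asymptotics, for non-intersection probabilities and capacities of loop-erased walk, are in \cite{LSW,Mar,Liu}.

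Section 2 defines the distribution and gives an exact expression for its variance. Section 3 develops the lemmas on capacities that we need. Section 4 contains the bounds and the limit theorems, and Section 5 discusses them. Two technical proofs, and the link with the neural dynamics, are in the Appendix.

\section{The variance of the Abelian distribution on a network}
\begin{defn}\textbf{Network.}
A network is a symmetric stochastic $N\times N$ matrix $S$. We denote its eigenvalues by $\lambda_1,\dots,\lambda_N$. It is \emph{walk-regular} if every power of $S$ has constant diagonal. For $0<\alpha<1$ we write
\[
\eps=1-\alpha,\qquad W=\alpha S,\qquad G=(I-W)^{-1},\qquad g_k=\frac{\tr G^k}{N}=\frac1N\sum_{j=1}^N\frac1{(1-\alpha\lambda_j)^k}.
\]
\end{defn}

A network whose symmetries act transitively on the neurons is walk-regular. The matrix $G$ is positive definite, with nonnegative entries and row sums $1/\eps$, and $1\le G(v,v)\le1/\eps$. The weight $w(\cdot)$ of a forest or a walk is the product of the entries of $W$ over its edges or steps.

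\begin{defn}\label{defZ}\textbf{Abelian distribution on a network.}
Let $F$ be a random spanning forest on $\{1,\dots,N\}$ with one root in each tree, chosen with probability proportional to $\eps^{\#\text{trees}}w(F)$. The Abelian distribution $Z=Z_{S,\alpha}$ is given by
\[
P(Z=b)=\frac{E(\text{number of trees of $F$ with $b$ vertices})}{E(\text{number of trees of }F)} .
\]
\end{defn}

This is the stationary size of a nonempty avalanche in the model of \cite{SEK} with uniform input (see the Appendix). On the \emph{complete network} $S(x,y)=1/N$ it reduces to \eqref{abel}. Indeed, by Cayley's formula the rooted trees on a given set of $b$ vertices contribute $\eps b^{b-1}p^{b-1}$. The rooted forests on the other vertices contribute $\eps(\eps+(N-b)p)^{N-b-1}=\eps(1-bp)^{N-b-1}$. There are $\binom Nb=\frac Nb\binom{N-1}{b-1}$ such sets.

By the \emph{killed walk} we mean the chain that at each step dies with probability $\eps$ and otherwise moves according to $S$. Its Green function is $G$. The \emph{line} of a vertex is the path in $F$ from it to its root. We write $M_A$ for the principal submatrix of $M$ on a set $A$, and put
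\[
\Delta(A)=\frac{\det (I-W)_{A^c}}{\det(I-W)}.
\]
Paths and trees are identified with their vertex sets when convenient. The next lemma is classical; see \cite{Wil} and \cite[Chapter 9]{LL}.

\begin{lem}\label{wilson}
(a) The lines of vertices $x_0,x_1,\dots$ can be sampled in turn as follows. Run a killed walk from $x_j$ until it dies or hits an earlier line, and erase its loops. If it died, its last vertex is a root.

(b) Let $\omega$ be a self-avoiding path disjoint from $A$. The walks that avoid $A$ and have loop erasure $\omega$ have total weight $w(\omega)\Delta(A\cup\omega)/\Delta(A)$.
\end{lem}

Let $x$ be a uniform vertex, independent of $F$. Throughout, $\gamma$ is its line, $r$ is its root and $s$ is the size of its tree. We put $m=E(Z)$ and $\chi=E(s)$.

\begin{lem}\label{mean}
We have $m=1/(\eps g_1)$ and $E(Zf(Z))=m\,E(f(s))$ for every $f$. In particular $V(Z)=m(\chi-m)$.
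\end{lem}
\begin{proof}
By Lemma \ref{wilson}(a), the root of $u$ is $v$ with probability $\eps G(u,v)$. So the mean number of trees is $\eps Ng_1$. A tree with $b$ vertices contains $x$ with probability $b/N$, whence $E(f(s))=\eps g_1E(Zf(Z))$. The choice $f=1$ gives $m$.
\end{proof}

A \emph{tripod} $\T$ is an ordered triple of self-avoiding paths, called legs, which start at a common centre $z$ and are otherwise disjoint. Legs of length zero are allowed. We call their ends $x,y,r$. Define
\[
\mu(\T)=\frac{\eps}{N}\,w(\T)\Delta(\T),
\]
and write $\mu[f]=\sum_\T\mu(\T)f(\T)$. The measure $\mu$ is invariant under permutations of the legs.

Let $y$ be a second independent uniform vertex. If $x$ and $y$ lie in one tree of $F$, then $x,y,r$ span a tripod. By Lemma \ref{wilson},
\begin{equation}\label{mu}
P(x,y\text{ lie in one tree and }x,y,r\text{ span }\T)=\mu(\T)/N,\qquad\text{so}\qquad \mu[1]=\chi .
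\end{equation}

\begin{thm}\label{exact}
On any network, let $X^1,X^2,X^3$ be independent killed walks from a common uniform vertex $z$, with loop erasures $\gamma^1,\gamma^2,\gamma^3$. Let $\cN$ be the event that, after time $0$, the walk $X^2$ avoids $\gamma^1$ and the walk $X^3$ avoids $\gamma^1\cup\gamma^2$. Then
\[
V(Z)=\frac{P(\cN)}{\eps^3g_1}-\frac1{\eps^2g_1^2}.
\]
\end{thm}
\begin{proof}
Apply Lemma \ref{wilson}(b) to $X^1$, and to $X^2$ and $X^3$ from time $1$ on. The ratios of determinants telescope, and each death contributes a factor $\eps$. Thus
\begin{equation}\label{three}
P\big(\cN,\ (\gamma^1,\gamma^2,\gamma^3)=\T\big)=\eps^2\mu(\T).
\end{equation}
Hence $P(\cN)=\eps^2\chi$, and Lemma \ref{mean} gives the formula.
\end{proof}

On the complete network with fixed $\alpha$, the lifetimes of the walks do not depend on $N$ and every step goes to a uniform vertex. So $P(\cN)\to1$, which recovers \eqref{das}.

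\section{Capacities}
To estimate $\chi$ we express it through the capacity of $\gamma$. We first collect some standard facts. For a nonempty set $A$, let $h_A(v)$ be the probability that the killed walk from $v$ visits $A$. The function $e_A=(I-W)h_A$ vanishes off $A$ and satisfies $Ge_A=1$ on $A$. The capacity of $A$ is
\[
\cp(A)=\ip{e_A}{\one}=\ip{e_A}{Ge_A}=\sum_{u,v\in A}G_A^{-1}(u,v)=\eps\sum_vh_A(v).
\]
By Lemma \ref{wilson}(a),
\begin{equation}\label{chi}
\chi=E(\cp(\gamma))/\eps .
\end{equation}
From $\ip{\one_A-e_A}{G(\one_A-e_A)}\ge0$ and from $h_A\ge\one_A$ we get
\begin{equation}\label{capb}
|A|-\ip{\one_A}{(G-I)\one_A}\le\cp(A)\le|A|-\ip{\one_A}{W\one_A}.
\end{equation}
Let $G^A$ be the inverse of $(I-W)_{A^c}$, extended by zero. It is the Green function of the walks that avoid $A$. Block inversion gives
\begin{equation}\label{block}
G-G^A=G_{\cdot,A}\,G_A^{-1}\,G_{A,\cdot},\qquad G_A^{-1}=(I-W-WG^AW)_A .
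\end{equation}

\begin{defn}
Let $\ell_A(v)=G(v,v)-G^A(v,v)$, the total weight of the closed walks at $v$ that meet $A$. Let $\tau(A)=\sum_v\ell_A(v)$.
\end{defn}

By \eqref{block},
\begin{equation}\label{tau}
\tau(A)=\tr\big(G_A^{-1}(G^2)_A\big).
\end{equation}
The next inequality is the source of the upper bounds in Theorem \ref{main}.

\begin{lem}\label{key}
If $S$ is walk-regular, then $g_2\cp(A)\le\tau(A)$ for every $A$.
\end{lem}
\begin{proof}
The positive definite matrix $G^2$ has all diagonal entries equal to $g_2$, so all its entries are at most $g_2$. By \eqref{block}, the off-diagonal entries of $G_A^{-1}$ are nonpositive. Therefore
\[
\tau(A)-g_2\cp(A)=\sum_{u,v\in A,\ u\ne v}G_A^{-1}(u,v)\big(G^2(u,v)-g_2\big)\ge0 .\qedhere
\]
\end{proof}

The quantity $\tau$ is useful because it measures the running time of Wilson's algorithm.

\begin{lem}\label{visits}
(a) Choose one of the walks in Lemma \ref{wilson}(b) with probability proportional to its weight. Its mean number of visits to $v$ is $\ell_{A\cup\omega}(v)-\ell_A(v)$, where $\ell_\emptyset=0$.

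(b) For all $u,v$,
\[
E(\ell_\gamma(v))=\frac1{\eps N},\qquad E(\ell_\gamma(u)\ell_\gamma(v))\le\frac{2G(u,v)}{\eps N}.
\]
\end{lem}
\begin{proof}
This is proved in the Appendix.
\end{proof}

Under $\mu$, we write $\gamma$ for the union of the legs ending at $x$ and $r$, in agreement with \eqref{mu}.

\begin{lem}\label{ident}
On any network,
\[
\mu\big[(G\ell_\gamma)(z)\big]=\frac{E\ip{\ell_\gamma}{h_\gamma}}{\eps},\qquad
\mu\big[(G\ell_\T)(z)\big]=\frac1{\eps^2},\qquad
\mu\big[G(z,r)\big]=\frac1\eps .
\]
Consequently, in the setting of Theorem \ref{exact}, the sums $D^i=\sum_{n\ge0}G(z,X^i_n)$ over the lifetimes of the walks satisfy
\begin{equation}\label{lawler}
E\big[\one_\cN\,(D^1+D^2+D^3-2G(z,z))\big]=1 .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{mu}, we may compute $\mu$ by sampling $\gamma$, running a killed walk $Y$ from $y$, keeping the event $H$ that $Y$ hits $\gamma$, and summing over $y$. The centre $z$ is the first point hit. The strong Markov property and the symmetry of $G-G^\gamma$ give
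\begin{equation}\label{hit}
E_y[G(z,v);H]=(G-G^\gamma)(y,v),\qquad \sum_y(G-G^\gamma)(y,v)=\frac{h_\gamma(v)}\eps .
\end{equation}
Multiplying by $\ell_\gamma(v)$ and summing over $v$ proves the first identity. Taking $v=r\in\gamma$ proves the third.

By Lemma \ref{visits}(a), $\ell_\T(v)-\ell_\gamma(v)$ is the mean number of visits of $Y$ to $v$ before it hits $\gamma$, given $\T$. Applying the Markov property at each such visit, and then \eqref{hit}, we find
\[
\sum_yE_y\big[(\ell_\T(v)-\ell_\gamma(v))G(z,v);H\big]=\sum_yG^\gamma(y,v)\,E_v[G(z,v);H]=\frac{1-h_\gamma(v)}{\eps}\,\ell_\gamma(v).
\]
Sum over $v$, average over $\gamma$ and add the first identity. The result is $\mu[(G\ell_\T)(z)]=E(\tau(\gamma))/\eps$, which equals $\eps^{-2}$ by Lemma \ref{visits}(b).

Finally, count the visits to $v$ made by $X^1$ from time $0$ and by $X^2,X^3$ from time $1$. Given $\cN$ and the tripod $\T$, their total has mean $\ell_\T(v)$, by Lemma \ref{visits}(a). So \eqref{lawler} follows from \eqref{three} and the second identity.
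\end{proof}

We end the section with two lower bounds. Apart from its constant, the first is of the kind provided by \cite{LPS,HS}. It says nothing about the variance when $\chi$ is comparable to $m$, and the second covers that case.

\begin{lem}\label{low1}
On any network, $\chi\ge\dfrac{2}{9\eps^2g_2}$.
\end{lem}
\begin{proof}
A closed walk that meets a tripod meets at least two of the three unions of two legs. By the symmetry of $\mu$, this gives $3\mu[(G\ell_\gamma)(z)]\ge2\mu[(G\ell_\T)(z)]$. Hence $E\ip{\ell_\gamma}{h_\gamma}\ge2/(3\eps)$ by Lemma \ref{ident}. Since $h_\gamma=Ge_\gamma$, the Cauchy--Schwarz inequality, Lemma \ref{visits}(b) and \eqref{chi} yield
\[
\frac4{9\eps^2}\le E\ip{\ell_\gamma}{G\ell_\gamma}\;E(\cp(\gamma))\le\frac{2g_2}{\eps}\cdot\eps\chi .\qedhere
\]
\end{proof}

\begin{lem}\label{low2}
If $S$ is walk-regular, then $\dfrac\chi m-1\ge\dfrac27\Big(1-\dfrac{\eps g_2}{g_1}\Big)$.
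\end{lem}
\begin{proof}
Let $\delta(u,v)=1-G(u,v)/g_1$. This is symmetric, and is the probability that the killed walk from $u$ misses $v$. The strong Markov property gives $1-\delta(x,r)\ge(1-\delta(x,z))(1-\delta(z,r))$, so $\delta(x,r)\le\delta(x,z)+\delta(z,r)$. By Lemma \ref{ident} we have $\mu[\delta(z,r)]=\chi-m$, and by symmetry $\mu[\delta(x,z)]$ has the same value. Thus
\[
E(s\,\delta(x,r))=\mu[\delta(x,r)]\le2(\chi-m).
\]
Put $t=s/m$. By Lemma \ref{mean}, $E(1/t)=1$, and so $E((1-t)^2/t)=\chi/m-1$. The inequality $(2t-1)^2\ge0$ can be written as $1\le\frac32t+\frac{(1-t)^2}{2t}$. Multiplying it by $\delta(x,r)\in[0,1]$ and taking expectations gives
\[
E(\delta(x,r))\le\Big(3+\frac12\Big)\Big(\frac\chi m-1\Big).
\]
Given $x$, the root has law $\eps G(x,\cdot)$, so the left side equals $1-\eps g_2/g_1$.
\end{proof}

\section{Bounds and asymptotic behavior of the variance}
Let $B_\alpha$ have the Borel distribution, $P(B_\alpha=b)=e^{-\alpha b}(\alpha b)^{b-1}/b!$ for $b\ge1$. It is the total progeny of a branching process with Poisson$(\alpha)$ offspring, and $E(B_\alpha^2)=\eps^{-3}$. Recall $V_*$ from \eqref{vstar}.

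\begin{thm}\label{main}
For every walk-regular network and every $0<\alpha<1$,
\[
\frac{V_*}{20}\le V(Z)\le V_* .
\]
Moreover, for every integer $k\ge1$,
\[
\Big(\frac29\Big)^{k-1}\frac1{(1-\alpha)^{2k-1}}\le g_1\,g_2^{\,k-1}E(Z^k)\le E(B_\alpha^k).
\]
For each fixed $\alpha$ and $k$, both upper bounds are attained in the limit $N\to\infty$ on the complete network.
\end{thm}
\begin{proof}
\textbf{Upper bound for the moments.}
Run Wilson's algorithm from independent uniform vertices $x_0,x_1,\dots$. Let $A_j$ be the union of the lines of $x_0,\dots,x_j$, and let $\cC_j$ be the event that these vertices lie in one tree. Then $E(s^k)=N^kP(\cC_k)$. Let $n_j$ be the total number of visits made by the first $j+1$ walks, omitting any final visit to an earlier line. Given $x_0,\dots,x_j$ and their lines, $n_j$ has mean $\tau(A_j)$, by Lemma \ref{visits}(a).

Let $\xi,\xi_0,\xi_1,\dots$ be independent, each equal to $i\ge0$ with probability $\eps\alpha^i$. Note that $n_0$ has the law of $1+\xi_0$. For a nonnegative nondecreasing $f$, put $\bar f(n)=E(f(n+\xi))$.

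Condition on the first $j+1$ walks. The next walk first hits $A_j$ at time $i$ with probability $\alpha^ib_i/N$, and in that case $n_{j+1}=n_j+i$. Here, by time reversal,
\[
b_i=\sum_{v\in A_j}P(\text{the unkilled walk from $v$ avoids $A_j$ at times }1,\dots,i).
\]
The sequence $b_i$ is nonincreasing, and $\sum_i\alpha^ib_i=\cp(A_j)/\eps$. Chebyshev's association inequality and Lemma \ref{key} give
\[
\sum_i\alpha^ib_if(n_j+i)\le\frac{\cp(A_j)}\eps\,\bar f(n_j)\le\frac{\tau(A_j)}{\eps g_2}\,\bar f(n_j).
\]
Now condition only on $x_0,\dots,x_j$ and their lines, which determine $\cC_j$ and $A_j$. Since $\bar f$ is nondecreasing, the conditional covariance of $n_j$ and $\bar f(n_j)$ is nonnegative. So we may replace $\tau(A_j)$ by $n_j$ in the expectation, and obtain
\[
E\big[\one_{\cC_{j+1}}f(n_{j+1})\big]\le\frac1{N\eps g_2}\,E\big[\one_{\cC_j}\,n_j\bar f(n_j)\big].
\]
The function $n\bar f(n)$ is again nonnegative and nondecreasing, so this can be iterated, starting from $f=1$. With $\nu_j=1+\xi_0+\dots+\xi_j$ we get
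\[
E(s^k)\le g_2^{-k}u_k(1),\qquad\text{where}\quad u_k(q)=\eps^{-k}E(\nu_0\cdots\nu_{k-1}\,q^{\nu_k}).
\]
These functions satisfy $u_0(q)=\eps q/(1-\alpha q)$ and $u_{k+1}(q)=q\,u_k'(q)/(1-\alpha q)$. For $t\le0$ let $q(t)=E(e^{tB_\alpha})$. The branching equation $\log q=t+\alpha(q-1)$ gives $q'=q/(1-\alpha q)$. By induction $u_k(q(t))=\eps q^{(k+1)}(t)$, and hence $u_k(1)=\eps E(B_\alpha^{k+1})$. Lemma \ref{mean} now gives
\[
E(Z^{k+1})=\frac{E(s^k)}{\eps g_1}\le\frac{E(B_\alpha^{k+1})}{g_1g_2^k}\qquad(k\ge0).
\]

\textbf{Lower bound for the moments.}
Jensen's inequality gives $E(Z^k)=mE(s^{k-1})\ge m\chi^{k-1}$. Apply Lemma \ref{low1}.

\textbf{The variance.}
Put $\kappa=V(Z)/m^2=\chi/m-1$ and $\rho=V_*/m^2=g_1/(\eps g_2)-1$. The upper bound for $E(Z^2)$ says that $\kappa\le\rho$. Lemmas \ref{low1} and \ref{low2} say that
\[
\kappa\ge\frac{2\rho-7}9\qquad\text{and}\qquad\kappa\ge\frac{2\rho}{7(1+\rho)} .
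\]
The first of these is at least $\rho/20$ when $\rho\ge33/7$. The second is at least $\rho/20$ when $0\le\rho\le33/7$.

\textbf{Sharpness.}
On the complete network $g_1,g_2\to1$, and \eqref{abel} tends to $P(B_\alpha=b)$ for each $b$. Fatou's lemma and the upper bound give $E(Z^k)\to E(B_\alpha^k)$. In particular $V(Z)/V_*\to1$.
\end{proof}

We next determine the range of validity of \eqref{das}. Define $\sigma\ge0$ by
\[
\sigma^2=\frac1N\sum_{j=1}^N\frac{\lambda_j^2}{(1-\alpha\lambda_j)^2}.
\]

\begin{thm}\label{iff}
For every network and every $0<\alpha<1$,
\begin{equation}\label{sand}
1-5\sigma\le\frac{(1-\alpha)^3}{\alpha}\,V(Z)\le1-\alpha(1-\alpha)^2\,\frac{\tr S^2}N .
\end{equation}
Along a sequence of networks the following hold.

(a) For fixed $\alpha$, we have $V(Z)\to\alpha/(1-\alpha)^3$ if and only if $N^{-1}\tr S^2\to0$.

(b) If the networks are walk-regular and $\alpha$ varies but stays bounded away from $0$, then $V(Z)\sim\alpha/(1-\alpha)^3$ if and only if $\sigma\to0$.
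\end{thm}
\begin{proof}
For $v\in\gamma$ we have $\ell_\gamma(v)=G(v,v)\ge1$. So Lemma \ref{visits}(b) gives
\begin{equation}\label{onept}
P(v\in\gamma)\le\frac1{\eps NG(v,v)}\le\frac1{\eps N}.
\end{equation}
We also use that $m\le1/\eps$ and $\chi\ge m$.

\textbf{Lower bound.}
Put $R=G-I$ and $\eta=\alpha\sigma$, so that $\tr R^2=N\eta^2$ and $g_1\le1+\eta$. Let $M$ be the matrix absolute value of $G^2-G=GR=R+R^2$. Then $\tr M\le N(\eta+\eta^2)$. The eigenvalues of $G$ are at least $1/2$, so those of $G_A^{-1}$ lie in $(0,2]$. By \eqref{tau},
\[
\tau(A)-|A|=\tr\big(G_A^{-1}(G^2-G)_A\big)\le\tr(G_A^{-1}M_A)\le2\sum_{v\in A}M(v,v).
\]
With $E(\tau(\gamma))=1/\eps$ and \eqref{onept}, this gives $\eps E|\gamma|\ge1-2(\eta+\eta^2)$. Next, $R$ has nonnegative entries and $\one_\gamma\le\ell_\gamma$. So Lemma \ref{visits}(b) gives
\[
\eps E\ip{\one_\gamma}{R\one_\gamma}\le\frac2N\tr(GR)\le2(\eta+\eta^2).
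\]
By \eqref{chi} and \eqref{capb}, $\eps^2\chi\ge1-4\eta(1+\eta)$. Therefore
\[
\eps^3V(Z)\ge\frac{\eps^2(\chi-m)}{1+\eta}\ge\frac\alpha{1+\eta}-4\eta\ge\alpha(1-5\sigma).
\]

\textbf{Upper bound.}
Let $a=N^{-1}\sum_v(1-1/G(v,v))$. By \eqref{onept}, $E|\gamma|\le(1-a)/\eps$. Since $G(v,v)\le1/\eps$, we have $g_1-1\le a/\eps$. So $m\ge(2-g_1)/\eps\ge1/\eps-a/\eps^2$, and
\[
E|\gamma|/\eps-m\le\alpha/\eps^2 .
\]
Keeping only the walks from $x$ that die at once, or after one step to another vertex, we get
\[
E\ip{\one_\gamma}{W\one_\gamma}\ge\frac\eps N\Big(\sum_uW(u,u)+\sum_{u\ne v}W(u,v)^2\Big)\ge\frac{\eps\alpha^2}N\tr S^2 .
\]
By \eqref{chi} and \eqref{capb}, $\chi-m\le\alpha/\eps^2-\alpha^2N^{-1}\tr S^2$. Multiplying by $m\le1/\eps$ completes the proof of \eqref{sand}.

\textbf{The criteria.}
Part (a) follows from \eqref{sand}, because $\sigma^2\le\tr S^2/(N\eps^2)$. Sufficiency in (b) also follows from \eqref{sand}. For necessity, note that $g_2=2g_1-1+\eta^2\ge g_1+\eta^2$. Hence $g_1-\eps g_2\le\alpha g_1$, and Theorem \ref{main} gives
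\[
\frac{\eps^3}{\alpha}V(Z)\le\frac1{g_1g_2}\le\frac1{1+\alpha^2\sigma^2}.\qedhere
\]
\end{proof}

On the complete network $\sigma^2=1/(N\eps^2)$, so the condition in (b) reads $(1-\alpha)\sqrt N\to\infty$. On lattices of fixed dimension the condition fails, and the behavior is as follows. The symbol $\asymp$ means that the ratio stays between positive constants depending only on $d$.

\begin{thm}\label{lattice}
Let $S$ be the transition matrix of simple random walk on $(\mathbb Z/L\mathbb Z)^d$. Then $V_d(\alpha)=\lim_{L\to\infty}V(Z)$ exists. As $\eps=1-\alpha\to0$,
\[
V_1\asymp\frac1\eps,\qquad V_2\asymp\frac1{\eps^2\log(1/\eps)},\qquad V_3\asymp\frac1{\eps^{5/2}},\qquad
V_4\sim\frac{\pi^2}{12\,G_0\,\eps^3\log(1/\eps)},
\]
and $V_d\sim c_d\,\eps^{-3}$ for some $c_d>0$ when $d\ge5$. Here $G_0$ is the mean number of visits of simple random walk on $\mathbb Z^4$ to its starting point. For $d=4$, the ratio $V(Z)/V_*$ tends to $1/3$ as $L\to\infty$ and then $\alpha\to1$.
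\end{thm}
\begin{proof}
For fixed $\alpha$, lift the three walks to $\mathbb Z^d$, started at $0$. Their lifetimes $T_i$ are geometric and $D^i\le(T_i+1)/\eps$. By dominated convergence, $g_1$, $g_2$ and $P(\cN)$ tend to their counterparts on $\mathbb Z^d$, and Theorems \ref{exact} and \ref{main} (for the first two moments) and \eqref{lawler} pass to the limit. We keep the same notation there. In particular
\begin{equation}\label{PN}
\frac2{9g_2}\le P(\cN)\le\frac1{g_2}.
\end{equation}
With $\lambda(\theta)=d^{-1}\sum_i\cos\theta_i$, we have $g_k=(2\pi)^{-d}\int_{[-\pi,\pi]^d}(1-\alpha\lambda(\theta))^{-k}d\theta$. For $\alpha\ge1/2$ we have $1-\alpha\lambda(\theta)\asymp\eps+|\theta|^2$.

\textbf{The case $d\le3$.}
Here $g_2\asymp\eps^{d/2-2}$, while $g_1$ has the order $\eps^{-1/2}$, $\log(1/\eps)$ and $1$ for $d=1,2,3$. The ratio $\eps g_2/g_1$ equals $1/(1+\alpha)$ for $d=1$, and tends to $0$ for $d=2,3$. So $V_d\asymp V_*\asymp1/(\eps^3g_1g_2)$, as claimed.

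\textbf{The case $d\ge5$.}
Here $g_1$ and $g_2$ have finite limits. Realize the killed walks as initial pieces of three infinite walks, with $T_i\to\infty$ almost surely as $\eps\to0$. Two of the infinite walks have a finite mean number of intersections, namely $\lim g_2$. By transience, the part of each $\gamma^i$ inside any finite set is eventually constant. Hence $\one_\cN$ converges almost surely. The limit of $P(\cN)$ is positive by \eqref{PN}, and Theorem \ref{exact} gives the claim.

\textbf{The case $d=4$.}
Here $g_1\to G_0$. From $1-\lambda(\theta)\sim|\theta|^2/8$ we get $g_2\sim(4/\pi^2)\log(1/\eps)$. We show in the Appendix that, for $\alpha\ge1/2$,
\begin{equation}\label{conc}
E\big((D^i-g_2)^4\big)\le Cg_2^2 .
\end{equation}
By \eqref{lawler}, H\"older's inequality, \eqref{PN} and \eqref{conc},
\[
\big|1-(3g_2-2g_1)P(\cN)\big|\le3P(\cN)^{3/4}(Cg_2^2)^{1/4}\le3C^{1/4}g_2^{-1/4}\to0 .
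\]
Thus $P(\cN)\sim1/(3g_2)$, and Theorem \ref{exact} gives $V_4\sim1/(3\eps^3g_1g_2)\sim V_*/3$.
\end{proof}

\section{Remarks}
The moment bounds control the exponential cutoff of avalanche sizes. Summing them gives, on every walk-regular network and for $t\ge0$,
\[
E\big(Ze^{tg_2Z}\big)\le g_1^{-1}E\big(B_\alpha e^{tB_\alpha}\big).
\]
The right side is finite for $t<\alpha-1-\log\alpha$, and this threshold is about $\eps^2/2$ near criticality.

For the interpretation of data it is natural to eliminate $\alpha$ in favor of the mean $m$. Near criticality, \eqref{das} gives a variance of order $m^3$. Theorem \ref{lattice} gives the orders $m^2$, $m^2\log m$, $m^{5/2}$ and $m^3/\log m$ in dimensions $1$ to $4$.

Some regularity is needed for the bound $V(Z)\le V_*$. Let half of the neurons form a complete network, and let each of the others be coupled only to itself. In the limit $N\to\infty$ we get $V_*\le4$, whereas $V(Z)$ has the order $\eps^{-2}$ as $\eps\to0$.

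We have not found the best lower constant in \eqref{vstar}. By Theorems \ref{main} and \ref{lattice} it lies between $1/20$ and $1/3$.

\begin{appendices}
\section{Methods}
\begin{proof}[Proof of Lemma \ref{visits}]
Attach a factor $(1+t_v)^{-1}$, with $t_v\ge0$, to every visit of a walk to $v$. This replaces $I-W$ by $I+\operatorname{diag}(t)-W$ in the definitions of $G^A$ and $\Delta$. Write $G_t^A$ and $\Delta_t$ for the results. Cut a walk with loop erasure $\omega=(\omega_0,\dots,\omega_n)$ at its last visits to $\omega_0,\omega_1,\dots$. The walks of Lemma \ref{wilson}(b) are then seen to have total weight
\[
w(\omega)\prod_{i=0}^nG_t^{A\cup\{\omega_0,\dots,\omega_{i-1}\}}(\omega_i,\omega_i)=w(\omega)\frac{\Delta_t(A\cup\omega)}{\Delta_t(A)},
\]
by Cramer's rule. Divided by its value at $t=0$, this is the mean of $\prod_v(1+t_v)^{-\Lambda(v)}$, where $\Lambda(v)$ is the number of visits to $v$. At $t=0$ we have
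\[
\partial_{t_v}\log\Delta_t(A)=-\ell_A(v),\qquad
\partial_{t_u}\partial_{t_v}\log\Delta_t(A)=G(u,v)^2-G^A(u,v)^2\ge0 .
\]
One derivative proves (a). For the killed walk $X$ from $x$, whose loop erasure is $\gamma$, we take $A=\emptyset$. Then $E(\ell_\gamma(v))=E(\Lambda(v))=1/(\eps N)$, and two derivatives give
\[
E\big[\Lambda(u)\Lambda(v)+\one_{u=v}\Lambda(v)\,\big|\,\gamma\big]\ge\ell_\gamma(u)\ell_\gamma(v).
\]
The variable on the left is the number of pairs $i\le j$ with $(X_i,X_j)=(u,v)$ plus the number with $(X_i,X_j)=(v,u)$. Its mean is $2G(u,v)/(\eps N)$.
\end{proof}

\begin{proof}[Proof of \eqref{conc}]
We work on $\mathbb Z^4$ with $\alpha\ge1/2$, and $C$ denotes varying absolute constants. We use the bound $G(u,v)\le C/(1+|u-v|^2)$ from \cite[Chapter 4]{LL}, and the discrete Hardy inequality $\sum_vf(v)^2/(1+|v|^2)\le C\ip f{(I-S)f}$ for $f\in\ell^2(\mathbb Z^4)$ (see \cite{RS}). Together they give
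\begin{equation}\label{hardy}
\sup_u\sum_vG(u,v)f(v)^2\le C\ip f{(I-S)f}.
\end{equation}
Let $\phi=G(0,\cdot)$ and $\psi=G\phi$. Then $\psi=\phi+W\psi$ and $0\le\psi\le\psi(0)=\|\phi\|_2^2=g_2$. Let $X$ be the killed walk from $0$, let $T$ be the last time it is alive, and set $\phi=\psi=0$ after its death. Then
\[
\sum_{i<n}\phi(X_i)+\psi(X_n),\qquad n\ge0,
\]
is a martingale that starts at $g_2$ and ends at $D=\sum_{i\le T}\phi(X_i)$. Its increments are $\psi(X_{n+1})-W\psi(X_n)$ for $n\le T$.

Put $J(v)=\sum_{|e|=1}(\psi(v+e)-\psi(v))^2$. In absolute value, the increments are at most $2\sqrt{J(X_n)}+\eps g_2$ for $n<T$, and at most $\psi(X_T)$ for $n=T$. So the sum $Q$ of their squares satisfies
\[
Q\le8\sum_{n\le T}J(X_n)+2\eps^2g_2^2\,T+\psi(X_T)^2 .
\]
Burkholder's inequality \cite{Bur} gives $E((D-g_2)^4)\le CE(Q^2)$. It remains to bound the second moment of each of the three terms by $Cg_2^2$.

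For the first term, apply \eqref{hardy} to $\psi(\cdot+e)-\psi$ and sum over $e$. Since $\alpha(1-\lambda)\le1-\alpha\lambda$, this gives
\[
\sup_u(GJ)(u)\le C\|(I-S)\psi\|_2^2\le C\|\phi\|_2^2=Cg_2 .
\]
By the Markov property, $E\big[(\sum_{n\le T}J(X_n))^2\big]\le2(\sup GJ)^2\le Cg_2^2$.

For the second term, use $E(T^2)\le2/\eps^2$ and $\eps g_2\le C$.

For the third term, $X_T$ has law $\eps\phi$. So \eqref{hardy} gives
\[
E(\psi(X_T)^4)\le g_2^2\,\eps\sum_v\phi(v)\psi(v)^2\le Cg_2^2\,\eps\ip\psi{(I-S)\psi}\le Cg_2^2\,\eps\int_{\mathbb R^4}\frac{d\theta}{(\eps+|\theta|^2)^3}\le Cg_2^2 .\qedhere
\]
\end{proof}

\noindent\textbf{The link with the dynamics.} We recall why Definition \ref{defZ} describes avalanches. None of the proofs above depends on this. In the model of \cite{EHE,SEK}, an input $u_0<\eps$ is given to a uniformly chosen neuron. A neuron $j$ whose potential reaches $1$ fires, loses $1$, and sends $W(i,j)$ to each $i$. The stationary law in \cite{SEK} is uniform on the recurrent states. These are the states that pass the burning test (compare \cite{MD}), meaning that an input $\eps$ to every neuron makes them all fire.

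Suppose that the neurons of some set receive inputs $c_i$, and prescribe the generation in which each is to fire. A neuron $i$ of the first generation must have its potential in an interval of length $c_i$. For a later one the length is $\sum_jW(i,j)$, summed over the preceding generation. Expanding the product shows that the states in which the whole set fires have volume equal to the total weight of its rooted forests, with weight $c_i$ for a root at $i$.

Now a state is recurrent, and an input at $k\in A$ fires exactly $A$, if and only if three conditions hold. The neuron $k$ is within $u_0$ of threshold. The inputs $W(\cdot,k)$ fire all of $A\setminus\{k\}$. After receiving the spikes of $A$, the neurons of $A^c$ are below threshold, and inputs $\eps$ fire all of them. Multiplying the three volumes and summing over $k\in A$ gives a constant multiple of the probability that $A$ is the vertex set of a tree of $F$.
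\end{appendices}

\end{document}
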